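# Consistency of Importance-Sampling Forecasts from a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

The NIS and NWIS estimators of Chandak et al. (2020a) forecast the performance of a policy by regressing off-policy data on time. Their main guarantee is that both forecasts converge almost surely to the true performance when the environment is stationary. The existing proof uses an invertible limit of the normalized Gram matrix, two applications of the strong law of large numbers, and Slutsky's theorem. We give one short proof for both estimators that uses none of these: the fourth moments of the forecast errors are dominated by a telescoping series. The proof needs no asymptotic condition on the features. It also allows behavior policies that depend on past data, a case that Chandak et al. left open.

## 1. Introduction

An agent in a changing environment can estimate how a policy would have performed in each past episode and extrapolate the trend. Chandak et al. (2020a) do this with ordinary least squares (non-stationary importance sampling, NIS) and with weighted least squares (NWIS). Extrapolation should do no lasting harm when there is no trend, and their theorems confirm this: in a stationary environment, NIS is unbiased, NWIS can be biased, and both are consistent.

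Their consistency proof finds the limit of each factor in the least-squares formula, and so shows that all the regression coefficients converge. The theorem, however, concerns a single number. This suggests a question: *can the forecast be controlled without finding any of these limits?*

We show that it can. Importance ratios are bounded below, so one matrix inequality removes the random weights from the Gram matrix. What remains is a noise term with bounded fourth moment, multiplied by a deterministic leverage. The squared leverages are summable for every bounded basis.

**Advantages:** (a) One argument treats both estimators. (b) It uses Cauchy–Schwarz, a moment expansion, and the rank-one inverse formula, and quotes no law of large numbers or regression theorem. (c) It does not need Grenander's conditions. (d) It does not need independent episodes.

**Limitations:** The original theorems leave their reward condition implicit; the follow-up by Chandak et al. (2020b) assumes bounded rewards. Our main proof needs finite fourth moments. So that no case of the original argument is lost, we also treat finite variance in a few lines, under a weakening of its Gram-matrix condition. When both the fourth-moment and Gram-matrix conditions fail, neither our argument nor theirs applies.

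## 2. Notation

In episode $i$, a behavior policy $\beta_i$ generates a trajectory $H_i=(S_i^t,A_i^t,R_i^t)_{t=0}^T$ in a Markov decision process (MDP) $\mathcal M_i$. The choice of $\beta_i$ may depend on earlier episodes. We write $\mathbb E_i$ for expectation given $H_1,\dots,H_{i-1}$ and $\beta_1,\dots,\beta_i$.

Fix a policy $\pi$ and a discount $\gamma\in[0,1]$. The importance ratios, the return, and the per-decision estimate (Precup et al., 2000) are

$$
\rho_i^t=\prod_{l=0}^t\frac{\pi(A_i^l|S_i^l)}{\beta_i(A_i^l|S_i^l)},\qquad
G_i=\sum_{t=0}^T\gamma^tR_i^t,\qquad
\hat J_i=\sum_{t=0}^T\rho_i^t\gamma^tR_i^t .
$$

Let $x_i=\phi(i)^\top\in\mathbb R^d$ be the deterministic feature vector of time $i$. Define weights and targets by

$$
(a_i,y_i)=(1,\hat J_i)\ \text{ for NIS},\qquad (a_i,y_i)=(\rho_i^T,G_i)\ \text{ for NWIS},
$$

and put

$$
V_N=\sum_{i=1}^Nx_ix_i^\top,\qquad W_N=\sum_{i=1}^Na_ix_ix_i^\top .
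$$

After $N$ episodes, the forecast $\delta\ge1$ episodes ahead is

$$
F_N=x_{N+\delta}^\top W_N^{-1}\sum_{i=1}^Na_ix_iy_i .
$$

In the notation of Chandak et al. (2020a), $V_N=\Phi^\top\Phi$, and $F_N$ is $\hat J_{N+\delta}(\pi)$ for NIS and $\hat J^\ddagger_{N+\delta}(\pi)$ for NWIS. Norms are Euclidean, and $\succeq$ is the positive semidefinite order.

## 3. Problem Statement

We keep the stationarity assumption of Chandak et al. (2020a) and the four conditions in their Appendix A.

**Assumption 1 (Stationarity).** All the $\mathcal M_i$ are the same MDP. The expected return of $\pi$ in it is denoted by $J$.

**Assumption 2 (Basis and policies).**

- **(a)** The last coordinate of every $x_i$ is $1$.
- **(b)** There is a constant $L$ with $\|x_i\|\le L$ for all $i$.
- **(c)** $V_{N_0}$ is invertible for some $N_0$. Forecasts are made for $N\ge N_0$.
- **(d)** There is a constant $C_2>0$ such that $\pi$ and all $\beta_i$ give every action probability greater than $C_2$ in every state.

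With $c=C_2^{T+1}$, condition (d) gives

$$
c\le\rho_i^t\le1/c,\qquad\text{and hence } a_i\ge c. \tag{1}
$$

This is our only use of (d).

**Problem Statement.** Under Assumptions 1 and 2, show for both estimators and every $\delta\geq1$ that $F_N\to J$ almost surely.

## 4. Related Work

The closest work is the proof of Chandak et al. (2020a), which adapts Mahmood et al. (2014) to deterministic inputs by the methods of Greene (2003). It is the only earlier proof for NWIS that we know. It assumes independence, and appeals to Grenander's conditions for an invertible limit $Q$ of $V_N/N$. It then applies the strong law to the noise and again to $W_N/N$, and combines the limits by Slutsky's theorem. Invertibility of $Q$ does not follow from Assumption 2: the basis $\phi(i)=[1/i,\,1]$ gives $Q=\operatorname{diag}(0,1)$.

For unweighted regression with independent, centered errors of bounded variance, Lai et al. (1979) prove that the coefficients are strongly consistent whenever $V_N^{-1}\to0$. That result is considerably harder, and its hypothesis also fails for the basis above. In noiseless regression, predictions are known to converge without an excitation condition (Goel et al., 2020, Proposition 6).

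Our tools are all known. Splitting a prediction error into a leverage and a normalized noise term is standard for linear bandits (Abbasi-Yadkori et al., 2011). Our leverage bound is a variant of the generalized elliptical potential lemma with exponent $2$ (Carpentier et al., 2020), and increments of $\operatorname{tr}V_N^{-1}$ also appear in adaptive control (Guo, 1995). Summing fourth moments is Cantelli's method for the strong law, and passing through perfect squares is Rajchman's. Our contribution is to combine these tools with (1). We prove each estimate that we use.

## 5. Bounding the Forecast Error

There are two obstacles to a direct proof:

1. *For NWIS, the matrix $W_N$ is random and correlated with the targets.*
2. *The matrix $V_N$ need not grow in every direction.*

### 5.1 Removing the Weights

For the first obstacle, we center the targets before weighting them. Define

$$
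\xi_i=a_i(y_i-J),\qquad M_N=\sum_{i=1}^Nx_i\xi_i,\qquad h_N=x_{N+\delta}^\top V_N^{-1}x_{N+\delta}.
$$

We call $h_N$ the leverage of the forecast.

**Property 1 (Forecast error).** *For both estimators, on every sample path,*

$$
F_N-J=x_{N+\delta}^\top W_N^{-1}M_N
\qquad\text{and}\qquad
(F_N-J)^2\le c^{-2}\,h_N\,\|V_N^{-1/2}M_N\|^2 .
$$

*Proof.* Let $e$ be the last coordinate vector and write $x=x_{N+\delta}$. By (a), $\sum_{i\le N}a_ix_i=W_Ne$, so $x^\top W_N^{-1}\sum_{i\le N}a_ix_i=x^\top e=1$. Multiplying by $J$ and subtracting from $F_N$ gives the identity. By Cauchy–Schwarz,

$$
(x^\top W_N^{-1}M_N)^2\le(x^\top W_N^{-1}x)\,(M_N^\top W_N^{-1}M_N).
$$

By (1), $W_N\succeq cV_N$, so $W_N^{-1}\preceq c^{-1}V_N^{-1}$. This gives the inequality. ∎

### 5.2 Summing the Leverages

For the second obstacle, observe that the point $x_{N+\delta}$ at which we forecast joins the data $\delta$ episodes later. If its leverage was large, its arrival lowers $\operatorname{tr}V_N^{-1}$ substantially. The trace stays positive, so this cannot happen often.

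**Property 2 (Square-summable leverage).** $\sum_{N\ge N_0}h_N^2<\infty$.

*Proof.* Let $\tau_N=L^2\operatorname{tr}V_N^{-1}$, which is positive and non-increasing, and let $K=\tau_{N_0}$. With $x=x_{N+\delta}$, condition (b) gives

$$
h_N\le L\|V_N^{-1}x\|\le\tau_N\le K.
$$

Since $V_{N+\delta}\succeq V_N+xx^\top$, the rank-one inverse (Sherman–Morrison) formula gives

$$
V_{N+\delta}^{-1}\preceq(V_N+xx^\top)^{-1}=V_N^{-1}-\frac{V_N^{-1}xx^\top V_N^{-1}}{1+h_N}.
$$

Taking traces,

$$
\tau_N-\tau_{N+\delta}\ge\frac{L^2\|V_N^{-1}x\|^2}{1+h_N}\ge\frac{h_N^2}{1+K}.
$$

The sum of the left side over $N\ge N_0$ telescopes to at most $\delta K$. ∎

## 6. Guarantees in the Stationary Setting

The following results hold under Assumptions 1 and 2, for every $\delta\ge1$. Reward moments are taken under $\pi$, and bounded rewards satisfy every moment condition below.

**Theorem 1 (Unbiased NIS).** *If the rewards are integrable, NIS satisfies $\mathbb E[F_N]=J$.*

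**Theorem 2 (Biased NWIS).** *There is an instance in which NWIS satisfies $\mathbb E[F_N]\ne J$ for every $N$.*

**Theorem 3 (Consistent NIS and NWIS).** *If the rewards have finite fourth moments, both estimators satisfy $\sum_N\mathbb E[(F_N-J)^4]<\infty$, and $F_N\to J$ almost surely.*

**Theorem 4 (Consistency with finite variance).** *Suppose the rewards have finite second moments, and $V_N\succeq\kappa NI$ for some $\kappa>0$ and all large $N$. Then both estimators satisfy $F_N\to J$ almost surely.*

The proofs are in Appendix A.

Theorem 3 gives both consistency theorems of Chandak et al. (2020a, Theorems 3 and 4) under their listed conditions (a)–(d). Theorem 4 is a separate proof under the hypotheses that their argument uses, since an invertible limit $Q$ implies $V_N\succeq\kappa NI$ for large $N$. Neither theorem depends on the other, and neither assumes independence.

## 7. Conclusion

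Consistency of NIS and NWIS follows from a pathwise inequality, a moment bound, and a telescoping sum. The regression coefficients never need to be identified. As in the original theorems, $\pi$ is fixed and the importance ratios are not clipped. Evaluating a policy that was optimized on the same data would require a bound that is uniform over policies, which we do not provide.

## Appendix A. Proofs of the Guarantees for NIS and NWIS

We first record that if the rewards have finite $p$-th moments, $p\ge1$, then there is a constant $B$ such that, for both estimators and all $i$,

$$
\mathbb E_i[\xi_i]=0,\qquad \mathbb E_i|\xi_i|^p\le B^p. \tag{2}
$$

Indeed, given the past, $\rho_i^t$ is the likelihood ratio of $\pi$ to $\beta_i$ for the trajectory up to $R_i^t$. Hence $\mathbb E_i[\rho_i^T]=1$ and $\mathbb E_i[\rho_i^TG_i]=\mathbb E_i[\hat J_i]=J$, which gives the first claim.

For the second, let $U(H)=|J|+\sum_t|R^t|$. By (1), $|\xi_i|\le U(H_i)/c$ and $1\le\rho_i^T/c$. Therefore

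$$
\mathbb E_i|\xi_i|^p\le c^{-p-1}\,\mathbb E_i[\rho_i^T\,U(H_i)^p]=c^{-p-1}\,\mathbb E_\pi[U^p]=:B^p .
$$

### A.1 Finite Sample Properties

**Proof of Theorem 1 (Unbiased NIS).** For NIS, $W_N=V_N$ is deterministic, and $\mathbb E[M_N]=0$ by (2). Take expectations in the identity of Property 1. ∎

**Proof of Theorem 2 (Biased NWIS).** As in the original proof, take $\phi\equiv[1]$. Let each episode be a single choice between two actions with rewards $1$ and $0$. Take $\beta_i=(\tfrac12,\tfrac12)$ and $\pi=(\tfrac34,\tfrac14)$, so that $J=\tfrac34$.

If $q$ is the fraction of the $N$ episodes in which the first action is chosen, then $F_N=3q/(1+2q)$. This function is strictly concave, and $q$ is non-constant with mean $\tfrac12$. Jensen's inequality gives $\mathbb E[F_N]<\tfrac34$. ∎

### A.2 Large Sample Properties

**Proof of Theorem 3 (Consistent NIS and NWIS).** Use (2) with $p=4$, which also gives $\mathbb E_i[\xi_i^2]\le B^2$. Fix $N$, and for $n\le N$ put

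$$
v_n=V_N^{-1/2}x_n,\qquad Z_n=\sum_{i\le n}v_i\xi_i .
$$

The $v_n$ are deterministic, and $\sum_{n\le N}\|v_n\|^2=\operatorname{tr}(V_N^{-1}V_N)=d$. By (2), the $\xi_i$ are orthogonal, so $\mathbb E\|Z_n\|^2\le dB^2$.

For any vectors $z$ and $u$, squaring $\|z\|^2+2z^\top u+\|u\|^2$ and using $|z^\top u|\le\|z\|\|u\|\le\frac12(\|z\|^2+\|u\|^2)$ gives

$$
\|z+u\|^4\le\|z\|^4+4\|z\|^2z^\top u+8\|z\|^2\|u\|^2+3\|u\|^4 .
$$

Take $z=Z_{n-1}$ and $u=v_n\xi_n$. The term linear in $u$ has mean zero by (2), so

$$
\mathbb E\|Z_n\|^4-\mathbb E\|Z_{n-1}\|^4\le8dB^4\|v_n\|^2+3B^4\|v_n\|^4\le11dB^4\|v_n\|^2 .
$$

Summing over $n$ gives $\mathbb E\|Z_N\|^4\le11d^2B^4$. Since $Z_N=V_N^{-1/2}M_N$, Property 1 yields

$$
\mathbb E[(F_N-J)^4]\le 11\,d^2\,(B/c)^4\,h_N^2. \tag{3}
$$

By Property 2, the right side is summable. Thus $\sum_N(F_N-J)^4$ has finite expectation. It is therefore finite almost surely, and its terms tend to zero. ∎

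**Remark (Rescaled time).** The experiments of Chandak et al. (2020a) use features $\psi(i/(N+\delta))$, which change with $N$. Inequality (3) concerns a single $N$, so it still applies. Suppose $\psi:[0,1]\to\mathbb R^d$ is continuous, with linearly independent coordinates of which the last is $1$. By Riemann sums, $V_N/N\to\int_0^1\psi\psi^\top\succ0$. Hence $h_N=O(1/N)$, and Theorem 3 holds for rescaled Fourier and polynomial bases as well.

**Proof of Theorem 4 (Consistency with finite variance).** For large $N$ we have $W_N\succeq cV_N\succeq c\kappa NI$, so the identity in Property 1 gives

$$
|F_N-J|\le\frac{L}{c\kappa}\cdot\frac{\|M_N\|}{N}.
$$

It remains to show that $M_N/N\to0$. This is a strong law, which we check directly. By (2) with $p=2$, $\mathbb E\|M_n-M_m\|^2\le L^2B^2(n-m)$ for $0\le m\le n$. Let $m(N)$ be the largest perfect square not exceeding $N$, so that $N-m(N)\le2\sqrt N$. Then

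$$
\mathbb E\left[\sum_j\frac{\|M_{j^2}\|^2}{j^4}+\sum_N\frac{\|M_N-M_{m(N)}\|^2}{N^2}\right]
\le L^2B^2\left(\sum_j\frac1{j^2}+\sum_N\frac2{N^{3/2}}\right)<\infty .
$$

Hence $M_{m(N)}/m(N)\to0$ and $(M_N-M_{m(N)})/N\to0$ almost surely. Together these give $M_N/N\to0$ almost surely. ∎
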